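\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\Z}{\mathbb Z}
\newcommand{\II}{\mathrm{II}}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the submanifolds whose distance functions are\\ quasi-convex up to the first saddle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Below its second smallest eigenvalue, a quadratic form on the sphere has sub-level sets that are convex up to sign. In this paper, the submanifolds on which squared distance functions behave in the same way are classified. Let $M$ be a connected smooth submanifold that is a closed subset of $\R^N$. We prove that every Morse function $\|x-a\|^2$ on $M$ has connected and locally geodesically convex sub-level sets below its first saddle value if and only if $M$ is a product of a Euclidean space and of standardly embedded irreducible symmetric $R$-spaces that are not simply connected. On the simply connected irreducible symmetric $R$-spaces, convexity ends exactly halfway between the minimum and the first saddle value.
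\end{abstract}

\section{Introduction}

This paper determines the submanifolds of Euclidean space on which the nearest point problem is quasi-convex as far as Morse theory permits.

The question comes from the work of Ferreira, N\'emeth and Xiao \cite{FNX1,FNX2} on the function $q_A(x)=\lng Ax,x\rng$ on the sphere, where $A$ is symmetric with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. Two facts drive their analysis \cite[Section 3]{FNX2}. For $\lambda_1<c<\lambda_2$, the set $[q_A\le c]$ is a pair of antipodal spherically convex sets. For $\lambda_2<c<\lambda_n$, it is not even locally convex. At the end of \cite[Section 5]{FNX2} they ask for a common framework, on submanifolds of Euclidean space, for such spherical results and their Euclidean counterparts.

There is a natural way to make this precise. On the submanifold $\{xx^\top:\|x\|=1\}$ of the space of symmetric matrices,
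\[
\|xx^\top+A\|^2=1+\|A\|^2+2q_A(x).
\]
Thus $q_A$ is essentially a squared distance function, and $\lambda_2$ is its lowest saddle value. Squared distance functions exist on every submanifold. In dimension at least two, convexity of their sub-level sets never survives a nondegenerate saddle (Remark~\ref{re:sharp}). So the behaviour found in \cite{FNX2} is the best possible one, and we ask where else it occurs.

Our main result, Theorem~\ref{th:main}, answers this for all connected smooth submanifolds that are closed in $\R^N$, in every dimension and codimension. Convex means here connected and locally geodesically convex. No symmetry, curvature bound or analyticity is assumed. The submanifolds whose Morse distance functions all have convex sub-level sets below the first saddle are exactly the products of Euclidean spaces and of the standard embeddings, at arbitrary scales, of
\begin{equation}\label{eq:list}
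\begin{gathered}
G_k(\R^n),\qquad (\SP^p\times\SP^q)/\Z_2\ \ (p,q\ge1),\qquad SO(n),\qquad U(n),\qquad U(n)/O(n),\\
U(2n)/Sp(n),\qquad G_2(\mathbb H^4)/\Z_2,\qquad (SU(8)/Sp(4))/\Z_2,\qquad \SP^1\!\cdot E_6/F_4 .
\end{gathered}
\end{equation}
The setting of \cite{FNX1,FNX2} is the projective space $G_1(\R^n)$. Convexity forces the second fundamental form to be parallel, and the fundamental group then decides the matter. On the irreducible symmetric $R$-spaces missing from \eqref{eq:list}, which are the simply connected ones, convexity stops exactly halfway to the first saddle (Theorem~\ref{th:half}).

The closest earlier results are the following. Boissonnat, Lieutier and Wintraecken \cite{BLW} proved that balls of radius smaller than the reach cut a submanifold in geodesically convex sets. For the block Rayleigh quotient, Alimisis and Vandereycken \cite{AV1} proved geodesic convexity near the minimizer and a convexity-like inequality along geodesics that end at the minimizer. They studied the Procrustes problem in a similar way in \cite{AV2}. Submanifolds with parallel second fundamental form were classified by Ferus \cite{Ferus}, and were characterized through their maximal tori by Eschenburg, Heintze and Quast \cite{EHQ}. We use both of these theorems. The idea of testing a submanifold against all Euclidean balls is due to Banchoff \cite{Banchoff} and led to the theory of taut submanifolds \cite{CR}. There the condition on the sub-level sets is topological, whereas ours is metric.

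The paper is organized as follows. Section~\ref{sec:basic} fixes the notation and derives the local consequences of convexity at a saddle. Section~\ref{sec:sym} finds the convexity thresholds on symmetric submanifolds. Section~\ref{sec:char} proves the classification. Open problems are stated in Section~\ref{sec:open}, and Section~\ref{sec:end} contains final comments.

\section{Terminology and Basic Results}\label{sec:basic}

\emph{Throughout, $M$ is a connected embedded $C^\infty$ submanifold of $\R^N$, without boundary, of dimension $m\ge1$, and closed as a subset of $\R^N$.} It carries the induced metric, which is complete. We write $\II$ for the second fundamental form and $S_\xi$ for the shape operator of a normal vector $\xi$. For $a\in\R^N$ set
\[
f_a(x):=\|x-a\|^2\quad(x\in M),\qquad \mu(a):=\min_M f_a,\qquad [f_a\le c]:=\{x\in M:f_a(x)\le c\}.
\]
The sub-level sets are compact. A point $x$ is critical for $f_a$ if and only if $\xi=a-x$ is normal at $x$. In that case, put $H_{x,a}:=I-S_\xi$. Along the geodesic $\gamma(t)=\exp_x(tX)$ we have
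\begin{equation}\label{eq:der}
(f_a\circ\gamma)''(0)=2\lng H_{x,a}X,X\rng,\qquad
(f_a\circ\gamma)'''(0)=-2\lng(\nabla_X\II)(X,X),\xi\rng .
\end{equation}

A \emph{minimizer} is a global one unless we say otherwise. A \emph{saddle} is a critical point of positive index. The function $f_a$ is a Morse function for almost every $a$ \cite[\S6]{Milnor}. For such $a$, the \emph{first saddle value} is
\[
\sigma(a):=\min\{f_a(x):x\text{ is a saddle of }f_a\},
\]
with $\sigma(a)=+\infty$ if there is no saddle. A loop is \emph{essential} if it is not contractible in $M$. For every $a$, define the min-max value
\[
\tau(a):=\inf\big\{\max\nolimits_\ell f_a:\ \ell\text{ is an essential loop}\big\}\in[0,+\infty].
\]
If $f_a$ is a Morse function and $c<\sigma(a)$, then $[f_a\le c]$ is a disjoint union of discs and points. Hence
\begin{equation}\label{eq:st}
\sigma(a)\le\tau(a).
\end{equation}

\subsection{Convex sub-level sets and saddles}

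\begin{definition}\label{de:Q}
A compact set $C\subseteq M$ is \emph{convex} if it is connected (or empty) and there is an $\varepsilon>0$ such that $C$ contains every geodesic segment of length less than $\varepsilon$ whose endpoints are in $C$. We say that $M$ has \emph{property} (Q) if $[f_a\le c]$ is convex whenever $f_a$ is a Morse function and $c<\sigma(a)$.
\end{definition}

A compact set containing all minimal geodesics between its points is convex in this sense. Theorem~\ref{th:sym} will recover that stronger notion on the universal cover.

\begin{lemma}\label{le:second}
If $df_a(x)\ne0$ and $[f_a\le f_a(x)]$ is convex, then
\begin{equation}\label{eq:C}
\Hess f_a(x)(Y,Y)\ge0\qquad\text{for all }Y\in\ker df_a(x).
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are arbitrarily short geodesic segments with midpoint $x$ and with $f_a<f_a(x)$ at both endpoints. Move the midpoint slightly in the direction of the gradient. The endpoints stay in the sub-level set and the midpoint leaves it, a contradiction.
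\end{proof}

\begin{lemma}\label{le:saddle}
Let $p$ be a nondegenerate saddle of $f_a$. Assume that \eqref{eq:C} holds at every noncritical point $x$ with $f_a(x)<f_a(p)$. Then $p$ has index one, and
\[
\lng H_{p,a}X,X\rng=0\quad\Longrightarrow\quad\lng(\nabla_X\II)(X,X),a-p\rng=0 .
\]
\end{lemma}
\begin{proof}
In normal coordinates $v$ at $p$, write
\[
f_a=f_a(p)+\tfrac12B(v,v)+\tfrac16P(v,v,v)+O(\|v\|^4),
\]
with $B$ and $P$ symmetric. Both $df_a$ and the Christoffel symbols are $O(\|v\|)$. So the Riemannian Hessian at $v$ is $B+P(v,\cdot,\cdot)+O(\|v\|^2)$.

Suppose that the index is at least two. Choose $X,Y$ with $B(X,X)<0$, $B(Y,Y)<0$ and $B(X,Y)=0$. At $v=tX$, for small $t>0$, we have $f_a<f_a(p)$ and $df_a=tB(X,\cdot)+O(t^2)$. Hence $\ker df_a$ contains vectors tending to $Y$ as $t\to0$. This contradicts \eqref{eq:C}.

By \eqref{eq:der}, it remains to exclude a vector $X$ with $B(X,X)=0$ and $\kappa:=P(X,X,X)\ne0$. Replacing $X$ by $-X$ if necessary, assume $\kappa<0$. Choose $Z$ with $B(X,Z)=1$. At the point $v=tX-\frac{\kappa}{12}t^2Z$,
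\[
f_a-f_a(p)=\tfrac{\kappa}{12}t^3+O(t^4),\qquad df_a(X)=\tfrac{5\kappa}{12}t^2+O(t^3),\qquad df_a(Z)=t+O(t^2).
\]
So $\ker df_a$ contains a vector $Y=X-\big(\frac{5\kappa}{12}t+O(t^2)\big)Z$, and
\[
\Hess f_a(Y,Y)=\kappa t-\tfrac{5\kappa}{6}t+O(t^2)=\tfrac{\kappa}{6}t+O(t^2).
\]
For small $t>0$, both this number and $f_a-f_a(p)$ are negative. This contradicts \eqref{eq:C}.
\end{proof}

\begin{remark}\label{re:sharp}
Property (Q) asks for as much as is possible. Let $m\ge2$, and let $f_a$ be a Morse function with a saddle $p$. Then the sets $[f_a\le c]$ with $c\le f_a(p)$ cannot all be convex. If they were, $p$ would have index one. In the notation above, choose $X,Z$ with $B(X,X)=-2$, $B(Z,Z)=1$ and $B(X,Z)=0$. For small $t>0$ the points $t(Z\pm X)$ lie in $[f_a\le f_a(p)]$, but their geodesic midpoint $tZ+O(t^2)$ does not.
\end{remark}

\subsection{Symmetric submanifolds}

The submanifold $M$ is \emph{symmetric} if it is invariant under the reflection in each of its affine normal spaces. Products of submanifolds are always taken in orthogonal subspaces. We call $M$ \emph{irreducible} if it is not a product of two submanifolds of positive dimension. We use the following known results.

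\begin{enumerate}
\item[(F1)] \cite{Ferus} We have $\nabla\II=0$ if and only if $M$ is symmetric. In that case $M$ is congruent to
\begin{equation}\label{eq:prod}
\R^l\times M_1\times\dots\times M_s,\qquad l,s\ge0,
\end{equation}
with each $M_j$ compact, irreducible and symmetric. Up to scale, the possible $M_j$ are the standard embeddings of the irreducible symmetric $R$-spaces. Each lies in a sphere.

\item[(F2)] \cite{EQT,EHQ} Every maximal torus $T$ of a compact symmetric submanifold is a product $C_1\times\dots\times C_r$ of round circles in orthogonal planes. We call the translates of the $C_i$ in $T$ \emph{generating circles}.

\item[(F3)] \cite{TK} On a compact symmetric submanifold, every Morse function $f_a$ is perfect over $\Z_2$. That is, it has $\dim H_i(M;\Z_2)$ critical points of index $i$, and each inclusion $[f_a\le c]\subseteq M$ is injective in $\Z_2$-homology.

\item[(F4)] \cite[Chapters V and VII]{Helgason} A compact symmetric submanifold is a Riemannian symmetric space. Every geodesic lies in a maximal torus, and the group $G$ generated by the normal reflections is transitive on the maximal tori. Fix such a torus $T$ and a point $p\in T$. Let $\mathfrak a=T_pT$, and let $K$ be the identity component of the stabilizer of $p$ in $G$. The map $\pi_1(T)\to\pi_1(M)$ is onto. The group $K$ acts on $T_pM$ as the restricted holonomy group, and each of its orbits meets $\mathfrak a$.

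\item[(F5)] \cite[Chapter VII]{Helgason}, \cite{Crittenden} Normalize the roots $\alpha\in\mathfrak a^*$ so that the nonzero eigenvalues of the Jacobi operator of $X\in\mathfrak a$ are among the numbers $\alpha(X)^2$. The reflection of $\mathfrak a$ in $\ker\alpha$ is induced by an element of $K$. If $u_\alpha\perp\ker\alpha$ and $\alpha(u_\alpha)=2\pi$, then $\exp_p(tu_\alpha)$, $0\le t\le1$, is a contractible closed geodesic. If $|\alpha(X)|<\pi$ for all roots, then a lift of $\exp_p(tX)$, $0\le t\le1$, to the universal cover is the only minimal geodesic between its endpoints.
\end{enumerate}

A \emph{flat} of the product \eqref{eq:prod} is a set $\R^l\times T$, where $T$ is a product of maximal tori of the $M_j$. Flats are totally geodesic. Every geodesic, and hence every pair of points, lies in a flat. Let $y$ be a Euclidean coordinate on $\R^l$ and let $2t_i$ be the angle on $C_i$, so that $t_i$ has period $\pi$. Geodesics of the flat are straight lines in $(y,t)$. With suitable origins,
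\begin{equation}\label{eq:flat}
f_a=c_0+\|y\|^2+\sum_{i=1}^r\beta_i\sin^2t_i,\qquad \beta_i\ge0,
\end{equation}
on the flat. The sub-level sets of \eqref{eq:flat} are connected. Therefore \emph{on a symmetric submanifold all the sets $[f_a\le c]$ are connected}.

The next lemma belongs to the theory of unit lattices developed by Loos \cite{Loos}. We prove it in the form we need.

\begin{lemma}\label{le:roots}
Let $M$ be compact and symmetric.
\begin{enumerate}
\item[(i)] Every root is a multiple of some $dt_i$ or of some $dt_i\pm dt_j$ with $i\neq j$.
\item[(ii)] If $M$ is irreducible, then all generating circles have the same radius. If, in addition, $M$ is not simply connected, then they are all essential.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_r$ be unit tangents of the generating circles through $p$. The lines $\R e_i$ are the common eigendirections of the shape operators of $T$. So an ambient isometry preserving $T$ and $p$ permutes these circles. By (F5), a root reflection is then a signed permutation of the $e_i$. Being a reflection, it either changes one sign or exchanges two circles, necessarily of equal radius. This proves (i).

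Let $I$ be an orbit in $\{1,\dots,r\}$ of the group generated by the root reflections, and suppose that its complement $J$ is nonempty. Write $\mathfrak a=\mathfrak a_I\oplus\mathfrak a_J$ accordingly. Each root vanishes on one of the summands. Hence the universal cover of $M$ is a Riemannian product of two factors whose maximal flats are tangent to $\mathfrak a_I$ and $\mathfrak a_J$.

Let $X,Y\in T_pM$ be tangent to the first and second factor. An element of $K$ moves $X+Y$ into $\mathfrak a$. It preserves the two factors, so it moves $X$ into $\mathfrak a_I$ and $Y$ into $\mathfrak a_J$. By (F2), $\II(X,Y)=0$. Since $\II$ is parallel, this holds at all points. Moore's lemma \cite{Moore} states that an isometric immersion of a Riemannian product with this property is a product of immersions. This contradicts irreducibility.

Thus all generating circles are congruent under isometries of $M$ induced by ambient isometries. Since they generate $\pi_1(M)$, (ii) follows.
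\end{proof}

\section{Quasi-Convex Distance Functions on Symmetric Submanifolds}\label{sec:sym}

In this section we find the level at which convexity ends on symmetric submanifolds. We begin with the model \eqref{eq:flat}, which we study by mapping it into a sphere.

\begin{lemma}\label{le:model}
Let $b_1,\dots,b_r\ge1$ and $F(y,t):=1-\|y\|^2-\sum_ib_i\sin^2t_i$. Define
\[
D:=\{(y,t)\in\R^l\times(-\pi/2,\pi/2)^r:\ F(y,t)>0\}.
\]
Then $\sqrt F$ has negative definite Hessian on $D$, and $D$ is a convex subset of $\R^{l+r}$. Moreover, $|t_i|+|t_j|<\pi/2$ on $D$ for $i\ne j$.
\end{lemma}
\begin{proof}
Differentiate along a nonconstant straight line, with $t_i'=w_i$. Put $z_0=\sqrt F$ and $z_i=\sqrt{b_i}\sin t_i$. Then $z=(z_0,z_1,\dots,z_r,y)$ is a unit vector. Let $e^i$ be the coordinate vector of $z_i$. Since $z'\perp z$, we have $z_i'=\lng z',e^i-z_iz\rng$. Hence, for $1\le i\le r$,
\[
w_i^2(1-z_i^2)\le w_i^2(b_i-z_i^2)=(z_i')^2\le\|z'\|^2(1-z_i^2).
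\]
As $z_i^2<1$, this gives $w_i^2\le\|z'\|^2$. In particular $z'\ne0$, because $y'$ is a component of $z'$. Now use $\lng z,z''\rng=-\|z'\|^2$, $y''=0$ and $z_i''=-w_i^2z_i$:
\[
z_0z_0''=-\|z'\|^2+\sum_{i=1}^rw_i^2z_i^2\le-\|z'\|^2\Big(1-\sum_{i=1}^rz_i^2\Big)<0 .
\]
This proves the claim about the Hessian.

The set $D$ is star-shaped, hence connected, and $F=0$ on its boundary. The pairs of points of $D$ whose segment lies in $D$ form a nonempty open subset of $D\times D$. This subset is also closed, because on such a segment $F$ is at least its smaller endpoint value. So $D$ is convex. The last claim follows from $\sin^2t_i+\sin^2t_j<1$.
\end{proof}

\begin{theorem}\label{th:sym}
Let $M$ be a product \eqref{eq:prod} with $s\ge1$ in which no $M_j$ is simply connected. Let $a\in\R^N$ and $\Omega:=\{x\in M:f_a(x)<\tau(a)\}$. Then:
\begin{enumerate}
\item[(i)] The function $\sqrt{\tau(a)-f_a}$ has negative definite Hessian on $\Omega$.
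\item[(ii)] Any two points of $\Omega$ are joined by exactly one geodesic segment in $\Omega$. A lift of this segment to the universal cover is the only minimal geodesic between its endpoints.
\item[(iii)] The set $[f_a\le c]$ is convex for every $c<\tau(a)$.
\item[(iv)] If $f_a$ is a Morse function, then $\tau(a)=\sigma(a)$, and this is its second smallest critical value.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a flat that meets $\Omega$, and write $f_a$ on it as in \eqref{eq:flat}. Then $d:=\tau(a)-c_0>0$. By Lemma~\ref{le:roots}, the $i$-th generating circle through the origin of the coordinates is essential. The maximum of $f_a$ on it is $c_0+\beta_i$, so
\[
\beta_i\ge d,\qquad i=1,\dots,r.
\]
After rescaling $y$, Lemma~\ref{le:model} applies to $F=(\tau(a)-f_a)/d$, and the intersection of the flat with $\Omega$ is the convex set $D$. Every geodesic lies in a flat, which gives (i). Every pair of points lies in a flat, which gives the existence claim in (ii).

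Now take any geodesic segment in $\Omega$. It is a straight segment in the set $D$ of some flat. By Lemma~\ref{le:model}, the increments $w_i$ of the coordinates $t_i$ along it satisfy
\[
|w_i|<\pi,\qquad |w_i|+|w_j|<\pi\quad(i\ne j).
\]
Let $\alpha$ be a root. By Lemma~\ref{le:roots} and (F5), in the coordinates $t$ the vector $u_\alpha$ equals $n\pi\,\partial_i$ or $n\pi(\partial_i\pm\partial_j)$ for a nonzero integer $n$. In the first case $|n|\ge2$, because generating circles are essential. Since $\alpha(u_\alpha)=2\pi$, we have $\alpha(w)=2w_i/n$ in the first case and $\alpha(w)=(w_i\pm w_j)/n$ in the second. In both cases $|\alpha(w)|<\pi$, and (F5) gives the minimality claim.

Two segments in $\Omega$ with the same endpoints form a loop, which is contractible by the definition of $\tau(a)$. So they have lifts with the same endpoints, and therefore they coincide. This proves (ii).

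For (iii), recall that $[f_a\le c]$ is connected. Sufficiently short segments with endpoints in it lie in $\Omega$, and then they stay in $[f_a\le c]$ by (i).

By (i) and (ii), $f_a$ has at most one critical point in $\Omega$, namely its minimizer. Together with \eqref{eq:st}, this proves (iv).
\end{proof}

The preimage of $\Omega$ in the universal cover $\widetilde M$ is a disjoint union of copies of $\Omega$, which we call \emph{sheets}. They play the role of the two opposite cones of \cite{FNX2}. We also write $f_a$ for the lift of $f_a$ to $\widetilde M$.

\begin{corollary}\label{co:opt}
Under the assumptions of Theorem~\ref{th:sym}, let $C\subseteq\widetilde M$ contain a minimal geodesic between any two of its points. If $x$ is a local minimizer of $f_a$ on $C$ and $f_a(x)<\tau(a)$, then $x$ is the unique minimizer of $f_a$ on the intersection of $C$ with the sheet of $x$.
\end{corollary}
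\begin{proof}
Let $x'\ne x$ be a point of that intersection with $f_a(x')\le f_a(x)$. By Theorem~\ref{th:sym}(ii), the minimal geodesic from $x$ to $x'$ is unique and lies in the intersection. By (i), $f_a<f_a(x)$ in its interior. This contradicts local minimality.
\end{proof}

\begin{example}
If $M$ lies in a sphere about the origin, then $f_a=\text{const}-2\lng a,\cdot\rng$, so Theorem~\ref{th:sym} applies to all linear functions. Let $B$ have singular values $s_1\ge s_2\ge\cdots$. The sets $\Omega$ below are obtained from item (iv) for generic data, and from the continuity of $\tau$ in general.
\begin{enumerate}
\item[(a)] For the Procrustes problem on $SO(n)$, $n\ge2$, give $s_n$ the sign of $\det B$. Then
\[
\Omega=\{R:\ \tr(B^\top R)>s_1+\dots+s_{n-2}-s_{n-1}-s_n\}.
\]
\item[(b)] On $U(n)$, we have $\Omega=\{U:\ \operatorname{Re}\tr(B^*U)>s_1+\dots+s_{n-1}-s_n\}$.
\item[(c)] On $\{uv^\top:u\in\SP^p,\ v\in\SP^q\}$, $p,q\ge1$, we have $\Omega=\{uv^\top:\ \lng u,Bv\rng>s_2\}$.
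\item[(d)] On $\{xx^\top:x\in\SP^{n-1}\}$, $n\ge3$, the sheets are the two components of $\{q_A<\lambda_2\}$ in the sphere, as in \cite{FNX2}.
\end{enumerate}
\end{example}

We turn to the simply connected spaces. The spheres in the next lemma are the familiar Helgason spheres, or circles. We derive the properties we need directly.

\begin{lemma}\label{le:sphere}
Let $M$ be compact, irreducible and symmetric, and let $C$ be a generating circle with centre $z$. Then the set $\Sigma$ of minimizers of $f_z$ is a totally geodesic round sphere having $C$ as a great circle. Its fundamental class is nonzero in $H_*(M;\Z_2)$.
\end{lemma}
\begin{proof}
Let $\rho$ be the common radius of the generating circles. Every unit tangent vector can be written as $X=\sum x_ie_i$ in some maximal torus. Hence $\|\II(X,X)\|^2=\rho^{-2}\sum x_i^4\le\rho^{-2}$, with equality only if $X$ is tangent to a generating circle.

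Let $x$ be a critical point of $f_z$ with $\|x-z\|=\rho$, for instance a point of $C$. By the bound above, $H_{x,z}$ is positive semidefinite. A unit vector lies in its kernel exactly when it is tangent to a generating circle with centre $z$. By \eqref{eq:flat}, $x$ minimizes $f_z$ on every maximal torus through $x$, so $x\in\Sigma$. In such a torus the generating circles through $x$ have distinct centres, so at most one $\beta_i$ vanishes. It follows that $\Sigma=\exp_x(\ker H_{x,z})$. This set is a round sphere with centre $z$. The same description holds at every $x\in\Sigma$, so $\Sigma$ is totally geodesic.

Choose $c$ slightly larger than $\rho^2$, and then $a$ close to $z$ with $f_a$ a Morse function. The set $[f_a\le c]$ contains $\Sigma$ and lies in a tubular neighbourhood of $\Sigma$. So the class of $\Sigma$ is nonzero in $[f_a\le c]$, and by (F3) it is nonzero in $M$.
\end{proof}

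\begin{theorem}\label{th:half}
Let $M$ be compact, irreducible, symmetric and simply connected. Let $f_a$ be a Morse function and $\bar c:=(\mu(a)+\sigma(a))/2$. Then $[f_a\le c]$ is convex for $c<\bar c$, and is not convex for $\bar c<c<\sigma(a)$.
\end{theorem}
\begin{proof}
Let $C$ be a generating circle and $\Sigma$ its sphere from Lemma~\ref{le:sphere}. This sphere is not contained in a disc, so $\max_\Sigma f_a\ge\sigma(a)$. On $\Sigma$ the function $f_a$ is affine. Therefore
\begin{equation}\label{eq:mean}
\text{the mean of $f_a$ on $C$}\ =\ \tfrac12\big(\min\nolimits_\Sigma f_a+\max\nolimits_\Sigma f_a\big)\ \ge\ \bar c .
\end{equation}
Suppose that $f_a(x)<\bar c$, and use \eqref{eq:flat} on any maximal torus through $x$. The mean of $f_a$ on the $i$-th circle through $x$ is $f_a(x)+\frac12\beta_i\cos2t_i$. By \eqref{eq:mean}, $\beta_i\cos2t_i>0$ for all $i$. So $\Hess f_a(x)$ is positive definite. Since sub-level sets are connected, the first claim follows.

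Take a maximal torus through a minimizer $p_0$ and a saddle $p_1$ with $f_a(p_1)=\sigma(a)$, and let $t=0$ at $p_0$. By \eqref{eq:mean}, $\beta_i\ge\sigma(a)-\mu(a)>0$ for all $i$. At the critical point $p_1$, each $t_i$ is $0$ or $\pi/2$. Comparing values, exactly one of them is $\pi/2$. Thus $p_0$ and $p_1$ are antipodal on a generating circle.

The sphere $\Sigma$ of this circle has dimension at least two, because $M$ is simply connected. For $\bar c<c<\sigma(a)$, the set $[f_a\le c]\cap\Sigma$ is a proper cap larger than a hemisphere. As $\Sigma$ is totally geodesic, $[f_a\le c]$ is not convex.
\end{proof}

\section{Quasi-Convex Distance Functions on General Submanifolds}\label{sec:char}

In this section we show that property (Q) forces $M$ to be symmetric. Lemma~\ref{le:saddle} gives information only at a lowest saddle. The main task is to show that every point of $M$ is the lowest saddle of an open family of distance functions.

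\emph{Until Theorem~\ref{th:main}, we assume that $M$ has property} (Q) \emph{and is not an affine subspace.} Consider the $N$-dimensional manifold and the map
\[
\mathcal N:=\{(x,a)\in M\times\R^N:\ a-x\perp T_xM\},\qquad E:\mathcal N\to\R^N,\quad E(x,a):=a .
\]
A pair $(X,v)$ is tangent to $\mathcal N$ if and only if $H_{x,a}X$ is the tangential part of $v$. Hence $\ker dE=\ker H_{x,a}\times\{0\}$. Define
\begin{align*}
\mathcal U&:=\{(x,a)\in\mathcal N:\ H_{x,a}\text{ is positive definite}\},\\
\Gamma&:=\{(x,a)\in\mathcal N:\ H_{x,a}\text{ is positive semidefinite and singular}\}.
\end{align*}
Scaling $a-x$ towards zero shows that $\mathcal U$ is connected and that $\Gamma$ lies in its closure. The set $\Gamma$ is nonempty because $\II\not\equiv0$. Let $k\ge1$ be the smallest value of $\dim\ker H_{x,a}$ on $\Gamma$. Let $\Gamma_k$ be the relatively open subset of $\Gamma$ where this value is attained.

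\begin{lemma}\label{le:focal}
The set $\Gamma_k$ is a smooth hypersurface of $\mathcal N$. If $(x,a)\in\Gamma_k$ and $x$ is a minimizer of $f_a$, then the restriction of $E$ to $\Gamma_k$ has rank $N-1-k$ at $(x,a)$.
\end{lemma}
\begin{proof}
Let $\lambda(x,a)$ be the largest eigenvalue of $S_{a-x}$, so that $\Gamma=\{\lambda=1\}$. Near $\Gamma_k$ its multiplicity is at most $k$ by continuity. It is at least $k$, because dividing $a-x$ by $\lambda$ gives a point of $\Gamma$. So $\lambda$ is smooth near $\Gamma_k$. It is homogeneous of degree one in $a-x$, so $d\lambda\ne0$ there. This proves the first claim.

Let $X\in\ker H_{x,a}$ be a unit vector and $\gamma(t)=\exp_x(tX)$. The smallest eigenvalue of $\Hess f_a(x)$ is $2(1-\lambda)$. Differentiating it in the direction $(X,0)$ gives
\[
-2\,d\lambda(X,0)=(\nabla_X\Hess f_a)(X,X)=(f_a\circ\gamma)'''(0).
\]
The right side is zero, since $f_a\circ\gamma$ has a minimum at $0$ with vanishing second derivative. Thus $\ker dE$ is tangent to $\Gamma_k$, which gives the rank.
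\end{proof}

The next proposition yields Banchoff's spherical two-piece property \cite{Banchoff}. The dimension count in its proof is the one used for cut loci by Itoh and Tanaka \cite{IT}.

\begin{proposition}\label{pr:global}
If $(x,a)\in\mathcal U\cup\Gamma$, then $x$ is a minimizer of $f_a$.
\end{proposition}
\begin{proof}
Let $\mathcal B$ be the closed set of all $a$ for which $f_a$ has a degenerate minimizer $x$. At such a pair $(x,a)$, either $dE$ has rank at most $N-2$, or $k=1$ and $(x,a)\in\Gamma_1$. In the second case the restriction of $E$ to $\Gamma_1$ has rank $N-2$, by Lemma~\ref{le:focal}. For a $C^\infty$ map, the image of the set where the rank is at most $N-2$ has Hausdorff dimension at most $N-2$ \cite[3.4.3]{Federer}. So $\mathcal B$ has dimension at most $N-2$.

We claim that $f_a$ has a unique minimizer when $a\notin\mathcal B$. Its minimizers are nondegenerate, hence finite in number. Surround them by disjoint small balls on whose closures $\Hess f_a$ is positive definite. Choose $c$ slightly larger than $\mu(a)$, and then $a'$ close to $a$ with $f_{a'}$ a Morse function. The set $[f_{a'}\le c]$ lies in the union of the balls, meets each of them, and contains no saddle of $f_{a'}$. By (Q) it is connected. This proves the claim.

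On $\mathcal U$ the map $E$ is a local diffeomorphism. A closed set of Hausdorff codimension at least two does not disconnect a manifold. So $\mathcal U_0:=\mathcal U\setminus E^{-1}(\mathcal B)$ is connected and dense in $\mathcal U$. The pairs $(x,a)\in\mathcal U_0$ for which $x$ minimizes $f_a$ form a nonempty closed subset of $\mathcal U_0$. This subset is also open, because a unique nondegenerate minimizer persists under small changes of $a$. Hence it is all of $\mathcal U_0$. The result follows by taking the closure.
\end{proof}

The next statement resembles the theorems of Pinkall and Ozawa on taut submanifolds (see \cite{CR}). Tautness is not available here, and the proof uses only Proposition~\ref{pr:global}.

\begin{proposition}\label{pr:round}
Let $(p,a)\in\Gamma_k$. Then the minimizers of $f_a$ form a round $k$-sphere $\Sigma$, and $\ker H_{x,a}=T_x\Sigma$ for every $x\in\Sigma$.
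\end{proposition}
\begin{proof}
By Lemma~\ref{le:focal} and Proposition~\ref{pr:global}, $E$ has constant rank $N-1-k$ on $\Gamma_k$. This has two consequences. First,
\[
\Sigma_0:=\{x:(x,a)\in\Gamma_k\}
\]
is a $k$-dimensional submanifold consisting of minimizers of $f_a$. Second, $E$ maps a neighbourhood of $(p,a)$ in $\Gamma_k$ submersively onto a submanifold $W\ni a$ of dimension $N-1-k$. After shrinking $W$, choose a smooth section $b\mapsto(x(b),b)$. Then $\mu(b)=\|x(b)-b\|^2$ is smooth on $W$. Consequently
\[
\Phi(x,b):=\|x-b\|^2-\mu(b)
\]
is a smooth nonnegative function on $M\times W$. It vanishes at $(x,a)$ for every minimizer $x$ of $f_a$, however far $x$ is from $p$.

The first-order condition at such a point reads $2\lng a-x,v\rng=d\mu(v)$ for all $v\in T_aW$. Subtracting the same identity for $p$ gives $x-p\in L:=(T_aW)^\perp$, a space of dimension $k+1$. So all minimizers lie in
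\[
\Sigma:=\{x\in p+L:\ \|x-a\|^2=\mu(a)\}.
\]
This set contains $\Sigma_0$, so it is not a point. Hence it is a round $k$-sphere, and $\Sigma_0$ is open in it.

Next let $x$ be a minimizer and $Y\in\ker H_{x,a}$. The Hessian of $\Phi$ at $(x,a)$ is positive semidefinite, and its quadratic form vanishes at $(Y,0)$. So $(Y,0)$ lies in its kernel. Pairing with $(0,v)$ gives $-2\lng Y,v\rng=0$ for all $v\in T_aW$. Since also $Y\perp x-a$, we obtain
\[
\ker H_{x,a}\subseteq L\cap(x-a)^\perp=T_x\Sigma .
\]
By the minimality of $k$, every degenerate minimizer therefore belongs to $\Sigma_0$. Thus $\Sigma_0$ is closed. As $\Sigma$ is connected, $\Sigma_0=\Sigma$, and both claims follow.
\end{proof}

\begin{proposition}\label{pr:parallel}
The second fundamental form of $M$ is parallel.
\end{proposition}
\begin{proof}
If $m=1$, then $M$ is a circle by Proposition~\ref{pr:round}. Assume $m\ge2$. Let $(p,a)\in\Gamma_k$, and let $\Sigma$ be the sphere of minimizers of $f_a$.

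\emph{The point $p$ becomes the lowest saddle.} For $a_\varepsilon:=a+\varepsilon(a-p)$ we have
\[
f_{a_\varepsilon}=(1+\varepsilon)f_a-\varepsilon f_p+\text{const}.
\]
The Hessian of $f_a$ is positive definite in the directions normal to $\Sigma$. Fix a small compact tubular neighbourhood $V$ of $\Sigma$ in $M$, and eliminate the normal variables by the implicit function theorem. What remains is a function on $\Sigma$ equal to $\text{const}-\varepsilon f_p+O(\varepsilon^2)$ in the $C^2$ norm. On the round sphere $\Sigma$, the function $-f_p$ has exactly two critical points, both nondegenerate: the maximum $p$ and the antipodal minimum.

Hence, for small $\varepsilon>0$, the function $f_{a_\varepsilon}$ has exactly two critical points in $V$. They are nondegenerate and have indices $0$ and $k$. The second one is $p$, since $p$ remains critical. Outside $V$, the function exceeds its value at $p$ by a positive constant.

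Fix such an $\varepsilon$. The same description holds for all $b$ in a neighbourhood $O$ of $a_\varepsilon$, with a saddle $p(b)$ of index $k$ depending continuously on $b$. We have $p(b)=p$ when $b-p$ is normal at $p$. If $f_b$ is a Morse function, then $\sigma(b)=f_b(p(b))$. By (Q) and Lemma~\ref{le:second}, condition \eqref{eq:C} holds for $f_b$ at every noncritical point below the level $f_b(p(b))$. Morse functions are dense, so by continuity this is true for every $b\in O$.

\emph{The tensor $\nabla\II$ vanishes at $p$.} Lemma~\ref{le:saddle} now gives $k=1$. It also gives
\begin{equation}\label{eq:null}
\lng\II(X,X),\xi\rng=\|X\|^2\quad\Longrightarrow\quad\lng(\nabla_X\II)(X,X),\xi\rng=0
\end{equation}
for all $X\in T_pM$ and all normal vectors $\xi$ near $\xi_0:=a_\varepsilon-p$. The operator $I-S_{\xi_0}$ is nondegenerate of index $1<m$. So some $X_0\ne0$ satisfies $\lng\II(X_0,X_0),\xi_0\rng=\|X_0\|^2$.

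For any $(X,\xi)$ near $(X_0,\xi_0)$, multiplying $\xi$ by a suitable number close to one makes the hypothesis of \eqref{eq:null} true. Hence the polynomial $\lng(\nabla_X\II)(X,X),\xi\rng$ vanishes on an open set, and therefore identically. By the Codazzi equation, $\nabla\II$ is symmetric in its three arguments. So $\nabla\II=0$ at $p$.

\emph{Every point occurs as $p$.} Let $M'$ be the projection of $\Gamma_1$ to $M$. It consists of the points at which some shape operator has a simple positive largest eigenvalue. It is open and nonempty, and $\nabla\II=0$ on it. On a component of $M'$, parallel transport identifies the second fundamental forms at any two points through linear isometries of the tangent and normal spaces. By compactness of the orthogonal groups, such an identification also exists at every boundary point of the component. These boundary points therefore belong to $M'$. So the component is closed, and $M'=M$.
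\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $M$ be a connected embedded $C^\infty$ submanifold of positive dimension, without boundary, which is a closed subset of $\R^N$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] For every Morse function $f_a$ and every $c<\sigma(a)$, the set $[f_a\le c]$ is convex.
\item[(b)] For every $a\in\R^N$ and every $c<\tau(a)$, the set $[f_a\le c]$ is convex.
\item[(c)] $M$ is congruent to $\R^l\times M_1\times\dots\times M_s$, with $l,s\ge0$, where each $M_j$ is, up to scale, a standardly embedded irreducible symmetric $R$-space that is not simply connected.
\end{enumerate}
\end{theorem}
\begin{proof}
That (c) implies (b) is clear for $s=0$, and is Theorem~\ref{th:sym}(iii) for $s\ge1$. By \eqref{eq:st}, (b) implies (a).

Assume (a). By Proposition~\ref{pr:parallel} and (F1), $M$ has the form \eqref{eq:prod}. Suppose that $M_1$ is simply connected, and write $M=M_1\times M_*$, where $M_*$ may be a point. Choose a Morse function $f_{a_*}$ on $M_*$. Choose a Morse function $f_{a_1}$ on $M_1$ with $a_1$ so close to the centre of a sphere containing $M_1$ that
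\[
\max f_{a_1}-\min f_{a_1}<\sigma(a_*)-\mu(a_*).
\]
Their sum is a Morse distance function on $M$. Let $(x_1,x_*)$ be a lowest saddle of it. The displayed inequality forces $x_*$ to have index zero. By Lemmas~\ref{le:second} and~\ref{le:saddle}, $x_1$ then has index one. This contradicts (F3), because $H_1(M_1;\Z_2)=0$.
\end{proof}

The list \eqref{eq:list} is read off from the tables of irreducible symmetric $R$-spaces in \cite{BCO}. It has some coincidences and splittings in low dimensions, and it includes the circle. The omitted spaces are the Hermitian symmetric spaces, the spheres of dimension at least two, the quaternionic Grassmannians, the groups $Sp(n)$ and the Cayley plane. Theorem~\ref{th:half} applies to all of these.

On a sphere, distance functions and linear functions differ by constants. This gives the following consequence.

\begin{corollary}\label{co:linear}
Let $M$ be a compact connected smooth submanifold of $\SP^{N-1}$, of positive dimension and without boundary. Every linear Morse function on $M$ has convex sub-level sets below its first saddle value if and only if $M$ is congruent to a product of scaled standard embeddings of spaces from \eqref{eq:list}.
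\end{corollary}

\begin{example}
The surfaces with property (Q) are the plane, the round cylinders, the products of two round circles and the Veronese surfaces. No compact simply connected submanifold has property (Q). For instance, let $A$ be a complex Hermitian matrix with simple eigenvalues $\lambda_1<\lambda_2<\cdots$. By Theorem~\ref{th:half}, the sub-level sets of its Rayleigh quotient on complex projective space stop being convex at $(\lambda_1+\lambda_2)/2$, and not at $\lambda_2$.
\end{example}

\section{Perspectives and Open Problems}\label{sec:open}

We do not know whether Corollary~\ref{co:linear} holds for compact submanifolds of dimension at least two that are not assumed to lie in a sphere. The rescaling of $\xi$ after \eqref{eq:null} gives no information for linear functions, so a further argument would be needed.

The connectedness in Definition~\ref{de:Q} enters the proof that (a) implies (c) only through Proposition~\ref{pr:global}. It cannot be dropped for curves, and we do not know whether it can be dropped when $m\ge2$. It would also be useful to know whether flag manifolds and Stiefel manifolds carry metrics, other than the induced one, for which convexity lasts until the first saddle.

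\section{Conclusions}\label{sec:end}

The threshold $\lambda_2$ in \cite{FNX1,FNX2} has two sources. The manifold of the matrices $xx^\top$ has parallel second fundamental form, and its shortest closed geodesics are not contractible. Theorem~\ref{th:main} shows that these two features, suitably stated for products, characterize the connected closed submanifolds of Euclidean space whose distance functions have convex sub-level sets up to the first saddle. The resulting class contains the Euclidean and the spherical theories, together with the rotation groups, the unitary groups and the other spaces in \eqref{eq:list}.

\end{document}
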